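# Can Random Linear Networks Store More Spikes Than They Have Nodes?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Short-term memory guarantees for random orthogonal linear networks rest on the restricted isometry property, and so need more nodes than there are nonzero inputs. We show that this barrier disappears for integer-valued inputs. Consider $L$ streams of length $N$. With high probability, $O(NL/\log(NL))$ nodes map all binary inputs to states at distance nearly one from each other. This holds for every $L\ge1$, with no sparsity or incoherence assumption. As $L\to\infty$, $(2\log 3+o(1))NL/\log(NL)$ nodes suffice, which is the Erdős–Rényi rate for unstructured random measurements. For binary inputs with at most $S$ spikes, where $\max\{L,N\log(eL)\}\le S\le NL/2$, $O(S\log(eNL/S)/\log S)$ nodes suffice. Both orders are optimal among linear networks with bounded impulse responses. The results give exact recovery under noise of constant norm, but not an efficient decoder.**

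***Index Terms*—Short-term memory, linear neural network, spike trains, coin weighing, Mahler measure**

## I. Introduction

A recurrent network holds a trace of its past inputs in its current state. A standard model for this short-term memory (STM) is the linear network

$$\boldsymbol x[n]=\boldsymbol W\boldsymbol x[n-1]+\boldsymbol Z\boldsymbol s[n]+\widetilde{\boldsymbol\nu}[n],\tag{1}$$

where $\boldsymbol x[n]\in\mathbb R^M$ lists the node values, $\boldsymbol s[n]\in\mathbb R^L$ holds one sample from each of $L$ streams, and $\widetilde{\boldsymbol\nu}[n]$ is noise. Charles, Yin and Rozell [1] take $\boldsymbol W$ random orthogonal and $\boldsymbol Z$ Gaussian. They show that $O(S\mu^2\log^5(NL))$ nodes store streams of length $N$ that are jointly $S$-sparse in a basis of Fourier coherence $\mu$.

The streams that reach a neural circuit are often spike trains or counts. Such inputs may be dense, and they may be periodic, which is the worst case for coherence. They do, however, take integer values. We ask whether the network of [1], unchanged, can exploit this structure alone. If the input-to-state map had independent entries, the theory of coin weighing would give a logarithmic saving in the number of nodes. But the network sees each stream only through its Fourier transform at $M/2$ frequencies, and these frequencies are shared by all the streams.

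We prove that the network nevertheless attains the coin weighing rate, up to an additive overhead. For binary inputs the overhead is $O(N\log^2(eL)/\log(NL))$ nodes. It therefore never changes the order of the network size, and it becomes negligible as streams are added.

## II. Background

### A. Network memory

The total memory available to linear readouts of uncorrelated inputs is at most $M$ [4], [5]. Sparse inputs can be longer than this [6]. Uniform guarantees were obtained from the restricted isometry property (RIP) for one stream in [2] and for many streams in [1], [3], with low-rank inputs also treated in [3]. An RIP of order $S$ needs on the order of $S\log(eNL/S)$ nodes [8], so it cannot give $M=o(S)$. Discrete symbol sequences are studied in [7], through the error rate of symbol-by-symbol readouts.

### B. Coin weighing

Erdős and Rényi [9] showed that $(2\log3+o(1))n/\log n$ random subset sums determine every vector in $\{0,1\}^n$, and that $(2\log 2-o(1))n/\log n$ sums are necessary. All logarithms here are natural. Designed sums meet the lower bound [10], [11], and a similar saving holds for vectors of bounded weight [12]. These results choose the measurements independently or freely, which (1) does not allow.

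### C. Integer signals and Fourier samples

Without noise, two Fourier coefficients determine a binary vector of prime length. Levinson and Markel [13] prove this, and report stable inversion from about a third of the coefficients. Lattice methods for integer signals are studied in [14]. Borwein and Erdélyi [15] show that a nonzero polynomial with coefficients in $\{0,\pm1\}$ has modulus at least $e^{-c/a}$ somewhere on each arc of length $a$. On arcs of length $O(1/\log N)$ that margin is polynomially small in $N$. We are not aware of a published result that reaches the coin weighing order with a constant margin, for either Fourier samples or network states.

## III. Integer input model

We use the network of [1]. Let $M$ be even and let $\boldsymbol U$ be a fixed unitary matrix whose columns come in conjugate pairs. The matrix $\boldsymbol W$ has these eigenvectors and eigenvalues $e^{\pm jw_m}$, where $w_1,\dots,w_{M/2}$ are independent and uniform on $[0,2\pi)$. The entries of $\boldsymbol Z=[\boldsymbol z_1,\dots,\boldsymbol z_L]$ are independent $\mathcal N(0,1/M)$ variables, independent of $\boldsymbol W$. Starting from $\boldsymbol x[0]=\boldsymbol 0$,

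$$\boldsymbol x[N]=\boldsymbol A\boldsymbol s+\boldsymbol\nu,\qquad \boldsymbol A\boldsymbol s=\sum_{p=0}^{N-1}\boldsymbol W^p\boldsymbol Z\boldsymbol s[N-p],$$

where $\boldsymbol s\in\mathbb Z^{NL}$ is the input history and $\boldsymbol\nu$ is the accumulated noise.

For $\boldsymbol v\in\mathbb R^N$ write $\widehat v(w)=\sum_{p=0}^{N-1}v_pe^{jpw}$. Let $\boldsymbol u=(\boldsymbol u_1,\dots,\boldsymbol u_L)$ be the difference of two inputs, with each stream indexed by the lag $p$. Its total power at frequency $w$ is

$$P_{\boldsymbol u}(w)=\sum_{l=1}^L|\widehat u_l(w)|^2 .$$

Take one eigenvector from each conjugate pair. The coordinates of $\sqrt M\boldsymbol z_l$ along these eigenvectors are independent standard complex Gaussians $g_{m,l}$. Hence

$$\|\boldsymbol A\boldsymbol u\|_2^2=\frac2M\sum_{m=1}^{M/2}Y_m(\boldsymbol u),\qquad Y_m(\boldsymbol u)=\Big|\sum_{l}g_{m,l}\widehat u_l(w_m)\Big|^2.\tag{2}$$

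We call $(w_m,g_{m,1},\dots,g_{m,L})$ the $m$th *mode*. Different modes are independent. For fixed $\boldsymbol u$, the variable $Y_m(\boldsymbol u)$ has the law of $P_{\boldsymbol u}(w_m)\xi$, where $\xi$ is a standard exponential independent of $w_m$.

## IV. Separation for integer inputs

The main result applies to any prescribed set of integer inputs.

**Theorem IV.1.** *For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds. Let $\mathcal S\subset\mathbb Z^{NL}$ and $K\ge\max\{N,L,C\}$, and suppose that $\|\boldsymbol s-\boldsymbol s'\|_2^2\le K$ for all $\boldsymbol s,\boldsymbol s'\in\mathcal S$. Let $H=\log|\mathcal S-\mathcal S|$. If*

$$M\ge\frac{(2+\delta)H+\delta K+CN\log^2(eKL/N)}{\log K},\tag{3}$$

*then with probability at least $1-e^{-\sqrt K}$, all distinct $\boldsymbol s,\boldsymbol s'\in\mathcal S$ satisfy*

$$\|\boldsymbol A(\boldsymbol s-\boldsymbol s')\|_2^2\ge1-\delta.\tag{4}$$

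Under (4), choosing the input whose noiseless state is closest to $\boldsymbol x[N]$ recovers $\boldsymbol s$ exactly whenever $\|\boldsymbol\nu\|_2<\frac12\sqrt{1-\delta}$. Changing one sample by one unit moves the state by $\|\boldsymbol z_l\|_2\approx1$, so the margin is essentially the best possible. It is also the margin of a delay line with $NL$ nodes.

**Corollary IV.2.** *Fix $\delta\in(0,1)$. In each case below, (4) holds with probability tending to one as $NL\to\infty$.*

*(a) $\mathcal S=\{0,\dots,q-1\}^{NL}$ for a fixed $q\ge2$, and*

$$M\ge\Big(2\log(2q-1)+\delta+C_{q,\delta}\frac{\log^2(eL)}{L}\Big)\frac{NL}{\log(NL)}.$$

*(b) $\mathcal S$ is the set of binary inputs with at most $S$ ones, where $\max\{L,N\log(eL)\}\le S\le NL/2$, and*

$$M\ge C_\delta\,\frac{S\log(eNL/S)}{\log S}.$$

In (b) the required size is always $O(S)$, and it is $o(S)$ when $S=(NL)^{1-o(1)}$. The counting argument of [9] shows that no design of the network improves either order.

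**Proposition IV.3.** *Let $\boldsymbol W,\boldsymbol Z$ be any real matrices with $\|\boldsymbol W^p\boldsymbol z_l\|_2\le2$ for all $l$ and $0\le p<N$. Suppose that distinct inputs in $\mathcal S$ give states at distance at least $1/2$. Then $M\ge(2-o(1))NL\log q/\log(NL)$ in case (a), and $M\ge(2-o(1))S\log(NL/S)/\log S$ in case (b).*

The proof of Theorem IV.1 has three parts.

1. A difference with nearly full power at most of the network's frequencies is handled by the randomness of $\boldsymbol Z$. This produces the term $(2+\delta)H$.
2. The remaining differences are placed on a short list. A frequency of low total power constrains all $L$ streams at once, which is why the overhead grows so slowly with $L$.
3. A nonzero integer polynomial cannot be small on the whole unit circle. This separates each listed difference with enough probability for a union bound.

The second part is the main one. A single count of the list would lose iterated logarithmic factors, so we shorten the list in stages. If a difference is weak at a random frequency, then either an unlikely event has occurred or it is weak on a whole interval. In the latter case one frequency imposes several constraints, so the stages can use fewer and fewer nodes. This dichotomy is in the spirit of Sprindžuk's method [19].

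## V. Proofs

Fix $\varepsilon=1/\lceil21/\delta\rceil$. Constants, and the meaning of "large", depend only on $\delta$. Integrals over the circle and measures of its subsets are normalized to total mass one. We say that $\boldsymbol u$ is *low* at $w$ if $P_{\boldsymbol u}(w)\le K^{1-\varepsilon}$. We use twice the following consequence of Jensen's formula: a polynomial $\widehat v$ with leading coefficient $c\neq0$ satisfies

$$\int\log|\widehat v|^2\ge\log|c|^2.\tag{5}$$

### A. A single difference

**Lemma V.1.** *Let $\boldsymbol u\in\mathbb Z^{NL}$ be nonzero with $\|\boldsymbol u\|_2^2\le K$, where $K\ge\max\{N,3\}$. For any fixed set $T$ of modes,*

$$\mathbb P\Big(\sum_{m\in T}Y_m(\boldsymbol u)<(1-2\varepsilon)|T|\Big)\le\exp\Big(-\frac{\varepsilon^3|T|}{16\log K}\Big).$$

*Proof.* Applying (5) to a nonzero stream gives $\int\log P_{\boldsymbol u}\ge0$. Also $P_{\boldsymbol u}\le NK\le K^2$. Put $R=2\varepsilon^{-1}\log K$ and $X=\min\{P_{\boldsymbol u}(w),R\}$, with $w$ uniform. Both when $P_{\boldsymbol u}\le R$ and when $P_{\boldsymbol u}>R$, we have $\log P_{\boldsymbol u}\le(1+\varepsilon)X-1$. Therefore $a=\mathbb EX\ge1/(1+\varepsilon)$.

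Since $\mathbb E(X\xi)^2\le2Ra$, we have $\mathbb Ee^{-tX\xi}\le e^{-ta+t^2Ra}$ for $t>0$. Markov's inequality with $t=\varepsilon/(2R)$ shows that a sum of $|T|$ independent copies of $X\xi$ is below $(1-\varepsilon)a|T|$ with probability at most $e^{-\varepsilon^2a|T|/(4R)}$. Finally, $Y_m$ stochastically dominates $X\xi$, $(1-\varepsilon)a\ge1-2\varepsilon$, and $a\ge1/2$. ∎

### B. Lattice sums

For a positive definite quadratic form $Q$ on $\mathbb R^N$, define

$$F(Q)=\log\sum_{\boldsymbol v\in\mathbb Z^N}e^{-Q(\boldsymbol v)}.$$

This is nonnegative and decreasing in $Q$. For any $R$,

$$\#\Big\{\boldsymbol u\in\mathbb Z^{NL}:\sum_lQ(\boldsymbol u_l)\le R\Big\}\le e^{R+LF(Q)}.\tag{6}$$

Part (a) below uses Szegő's bound on prediction error [20]. Part (b) follows from the positive correlation of Gaussians on a lattice, due to Regev and Stephens-Davidowitz [16]. We include its short proof by duplication of variables, as in [17].

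**Lemma V.2.** *(a) Suppose $Q(\boldsymbol v)\ge\int\omega|\widehat v|^2$ for a positive step function $\omega$, and let $G=\exp\int\log\omega$. Then $F(Q)\le N\sqrt{\pi/G}$. If $G\ge1$, then also $F(Q)\le3Ne^{-G}$.*

*(b) For positive semidefinite forms $B_1,\dots,B_r$,*

$$F(Q)-F\Big(Q+\sum_iB_i\Big)\le\sum_i\big(F(Q)-F(Q+B_i)\big).$$

*Proof.* (a) We may assume $Q(\boldsymbol v)=\int\omega|\widehat v|^2$. Gram–Schmidt orthogonalization gives

$$Q(\boldsymbol v)=\sum_pa_p\Big(v_p+\sum_{p'>p}c_{pp'}v_{p'}\Big)^2,$$

where $a_p$ is the minimum of $Q$ over real monic polynomials of degree $p$. Concavity of the logarithm and (5) give $a_p\ge G$. By Poisson summation, $\sum_{i\in\mathbb Z}e^{-a(i+c)^2}$ is largest at $c=0$. Summing over $v_0,v_1,\dots$ in turn gives $F(Q)\le N\log\sum_{i\in\mathbb Z}e^{-Gi^2}$. The last sum is at most $1+\sqrt{\pi/G}$, and at most $1+3e^{-G}$ if $G\ge1$.

(b) Let $\boldsymbol X,\boldsymbol X'$ be independent, each with law proportional to $e^{-Q}$ on $\mathbb Z^N$. For $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^N$ put $\phi(\boldsymbol y)=\sin(\boldsymbol\alpha^T\boldsymbol y/2)\sin(\boldsymbol\beta^T\boldsymbol y/2)$. The formula for a difference of cosines gives

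$$\operatorname{Cov}(\cos\boldsymbol\alpha^T\boldsymbol X,\cos\boldsymbol\beta^T\boldsymbol X)=2\,\mathbb E\,\phi(\boldsymbol X+\boldsymbol X')\phi(\boldsymbol X-\boldsymbol X').$$

The pair $(\boldsymbol X+\boldsymbol X',\boldsymbol X-\boldsymbol X')$ ranges over the pairs $(\boldsymbol y,\boldsymbol y')$ that agree modulo 2, with weight proportional to $e^{-Q(\boldsymbol y)/2-Q(\boldsymbol y')/2}$. The covariance is thus a positive multiple of

$$\sum_{\boldsymbol c\in\{0,1\}^N}\Big(\sum_{\boldsymbol y\in\boldsymbol c+2\mathbb Z^N}\phi(\boldsymbol y)e^{-Q(\boldsymbol y)/2}\Big)^2\ge0.$$

For positive semidefinite $B$, the function $e^{-B(\boldsymbol x)}$ is a Gaussian average of the functions $\cos\boldsymbol\alpha^T\boldsymbol x$. It follows that $\mathbb Ee^{-B(\boldsymbol X)-B'(\boldsymbol X)}\ge\mathbb Ee^{-B(\boldsymbol X)}\,\mathbb Ee^{-B'(\boldsymbol X)}$ for any two such forms. Since $\mathbb Ee^{-B(\boldsymbol X)}=e^{F(Q+B)-F(Q)}$, the claim follows by induction. ∎

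### C. Clusters of frequencies

For an integer $1\le k\le\sqrt{\log N}$, set

$$\rho=N^{-\varepsilon/(8k)},\qquad B_w(\boldsymbol v)=N^{-1+\varepsilon/2}\sum_{i=0}^{k-1}\Big|\widehat v\Big(w+\frac{i\rho}{kN}\Big)\Big|^2.\tag{7}$$

We call these $k$ sample points the *cluster* at $w$. The next lemma shows that a few well-placed clusters control $\widehat v$ on whole arcs.

**Lemma V.3.** *There is $c_0\in(0,1)$ such that the following holds for large $N$. Let $E$ be a subset of the circle of measure at least $\varepsilon^4$, and let $1/\log N\le\theta\le\varepsilon^4/2$. Then there are a set $\Delta\subset E$ of at most $300\theta N/k$ points and a finite union of arcs $\Omega$ of measure at least $\theta$ such that*

$$N^{c_0}\int_\Omega|\widehat v|^2\le\|\boldsymbol v\|_2^2+\sum_{w\in\Delta}B_w(\boldsymbol v)\qquad\text{for all }\boldsymbol v\in\mathbb R^N.$$

*Proof.* Put

$$\eta=\varepsilon^4,\qquad\gamma=\frac{\varepsilon}{16\log(32e/\eta)},\qquad b=\Big\lfloor\frac{\gamma\log N}{k}\Big\rfloor,\qquad r=bk.$$

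Then $\frac\gamma2\log N\le r\le\gamma\log N$. We work with $f(x)=\widehat v(x/N)$, which has period $2\pi N$, and we use ordinary length in the variable $x$.

*Choice of points.* Divide the period into equal intervals of length $\ell\in[r/20,r/12]$. The dilated set $NE$ has density at least $\eta/2$ in at least a fraction $\eta/2$ of them. Select $\lceil2\pi N\theta/\ell\rceil$ such intervals, and let $N\Omega$ be their union.

In each selected interval $J$, choose greedily $b$ points of $NE$ at mutual distance at least $\sigma=\eta\ell/(4b)$. This is possible because each choice excludes length at most $2\sigma$. Let $N\Delta$ be the set of all chosen points. Then $|\Delta|\le4\pi N\theta b/\ell\le300\theta N/k$.

*Interpolation.* The $b$ clusters belonging to $J$ give $r$ interpolation points. They lie in $J^+$, the union of $J$ and the next interval. Points of one cluster are at least $\rho/k$ apart. For large $N$ we have $\rho\le\eta/160\le\sigma/2$. So points of the $a$th and $a'$th clusters, counted from left to right, are at least $|a-a'|\sigma/2$ apart. Moreover,

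$$\prod_{a'\ne a}|a-a'|=(a-1)!\,(b-a)!\ge(b/2e)^{b-1}.$$

Each Lagrange basis polynomial for these points is therefore bounded on $J^+$ by

$$\Big(\frac{2\ell k}{\rho}\Big)^{k}\Big(\frac{32e}{\eta}\Big)^{r}\le(2\ell k)^kN^{\varepsilon/8+\varepsilon/16}\le N^{\varepsilon/5}.$$

The last step uses $(2\ell k)^k=N^{o(1)}$. By the Hermite–Genocchi formula, the interpolation error on $J$ is at most

$$\frac{(2\ell)^r}{r!}\sup_{J^+}|f^{(r)}|\le2^{-r}\sup_{J^+}|f^{(r)}|.$$

*Summing the errors.* For any smooth $g$,

$$\sup_{J^+}|g|^2\le\ell^{-1}\int_{J^+}|g|^2dx+4\ell\int_{J^+}|g'|^2dx.$$

The frequencies of $f$ lie in $[0,1)$, so every derivative of $f$ has squared integral at most $2\pi N\|\boldsymbol v\|_2^2$ over a period. The intervals $J^+$ cover each point at most twice. Hence $\sum_J\sup_{J^+}|f^{(r)}|^2\le10\ell\cdot2\pi N\|\boldsymbol v\|_2^2$.

Applying Cauchy–Schwarz to the interpolant and summing over $J$ gives

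$$\int_\Omega|\widehat v|^2\le\ell rN^{-\varepsilon/10}\sum_{w\in\Delta}B_w(\boldsymbol v)+20\ell^24^{-r}\|\boldsymbol v\|_2^2.$$

Both coefficients are at most $N^{-\gamma/2}$ for large $N$. Take $c_0=\gamma/2$. ∎

### D. Random frequencies

Random frequencies are not well placed in the sense of Lemma V.3. We compare the two by the diminishing-returns argument used for greedy algorithms [18].

**Lemma V.4.** *There is $C_2$ such that the following holds for large $N$. Let $K\ge N$, $1\le k\le\sqrt{\log N}$ and $\tau,h\in(0,1]$, and suppose that $\lambda=\log(e/(\tau h))\le(\log N)/C_2$. Draw $M'$ independent uniform frequencies, where*

$$\frac{C_2N\lambda^2}{k\log N}\le M'\le\frac{N^{1+\varepsilon/2}}{k}.$$

*Then the following holds with probability at least $1-e^{-\varepsilon M'}$. For every set $T$ of at least $\varepsilon M'$ of these frequencies, at most $\exp(2\tau K+hNL)$ vectors $\boldsymbol u\in\mathbb Z^{NL}$ with $\|\boldsymbol u\|_2^2\le K$ are low at every point of every cluster at $T$.*

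*Proof.* Write $Q_T=\tau(\|\cdot\|_2^2+\sum_{w\in T}B_w)$. A vector $\boldsymbol u$ of the stated kind satisfies

$$\sum_lQ_T(\boldsymbol u_l)\le\tau\big(K+M'kN^{-1+\varepsilon/2}K^{1-\varepsilon}\big)\le2\tau K.$$

By (6) and monotonicity, it suffices to show that $F(Q_T)\le hN$ for all $T$ of size $t=\lceil\varepsilon M'\rceil$.

Put $\theta=4\lambda/(c_0\log N)$ and $D=300\theta N/k$. For $C_2$ large, Lemma V.3 applies with this $\theta$, and $t\ge4D\lambda$. Any set $\Delta$ supplied by that lemma satisfies

$$Q_\Delta(\boldsymbol v)\ge\frac\tau2\int(1+N^{c_0}\mathbf 1_\Omega)|\widehat v|^2.$$

The geometric mean of this weight is at least $\tau e^{4\lambda}/2\ge4\pi/h^2$. Lemma V.2(a) gives $F(Q_\Delta)\le hN/2$.

Now let $Q\ge\tau\|\cdot\|_2^2$ be any form with $F(Q)>hN$. We claim that

$$E_Q=\Big\{w:F(Q+\tau B_w)>\Big(1-\frac1{2D}\Big)F(Q)\Big\}$$

has measure less than $\varepsilon^4$. Otherwise we could choose $\Delta\subset E_Q$, and Lemma V.2(b) would give $F(Q+\tau\sum_{w\in\Delta}B_w)\ge F(Q)/2>hN/2$. This is impossible, since the left side is at most $F(Q_\Delta)$.

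Fix $T$ and add its frequencies one at a time, starting from $\tau\|\cdot\|_2^2$. Call a step *bad* if the current form $Q$ has $F(Q)>hN$ and the new frequency lies in $E_Q$. Each step is bad with conditional probability at most $\varepsilon^4$. So the probability of at least $t/2$ bad steps is at most $(2\varepsilon^2)^t$.

The initial value of $F$ is at most $N\sqrt{\pi/\tau}\le e^\lambda hN$, and $F$ never increases. If there are fewer than $t/2$ bad steps, then $F$ reaches $hN$ or below, because $e^{-t/(4D)}\le e^{-\lambda}$. There are at most $(e/\varepsilon)^t$ choices of $T$. The total failure probability is at most $(2e\varepsilon)^t\le e^{-t}$. ∎

### E. Proof of Theorem IV.1

Let $\mathcal D=(\mathcal S-\mathcal S)\setminus\{\boldsymbol0\}$, $\Phi=M\log K$ and $\Gamma=\log(eKL/N)\ge1$. By (3),

$$\Phi\ge(2+\delta)H,\qquad\Phi\ge\delta K,\qquad\Phi\ge CN\Gamma^2.\tag{8}$$

The constant $C\ge1$ is chosen last, and $K\ge C$ ensures that $K$ is large. Call $\boldsymbol u\in\mathcal D$ *regular* if it is low at no more than $3\varepsilon M/2$ of the frequencies $w_m$.

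**Step 1: regular differences.** Condition on the frequencies. For regular $\boldsymbol u$, (2) and Markov's inequality give

$$\mathbb P(\|\boldsymbol A\boldsymbol u\|_2\le1)\le e^{M/2}\prod_m\frac1{1+P_{\boldsymbol u}(w_m)}\le e^{M/2}K^{-(1-4\varepsilon)M/2}\le e^{-(1-5\varepsilon)\Phi/2}.$$

We have $|\mathcal D|\le e^{\Phi/(2+\delta)}$ and $\varepsilon\le\delta/21$. So, except with probability $e^{-\varepsilon\Phi}$, every regular $\boldsymbol u$ has $\|\boldsymbol A\boldsymbol u\|_2>1$.

For irregular differences we distinguish two cases. Let $C_1=256/\varepsilon^4$.

**Step 2: the case $M\ge C_1N\log K$.** Divide the circle into $2N/\varepsilon$ equal half-open arcs. Let $\mathcal L$ be the set of $\boldsymbol u\in\mathcal D$ that are low throughout at least a fraction $\varepsilon$ of the arcs. This set is deterministic.

The trigonometric polynomial $P_{\boldsymbol u}-K^{1-\varepsilon}$ either vanishes identically or has fewer than $2N$ zeros. Thus, for $\boldsymbol u\notin\mathcal L$, all low frequencies lie in at most a fraction $2\varepsilon$ of the arcs. By Hoeffding's inequality, except with probability $2^{2N/\varepsilon}e^{-\varepsilon^2M}\le e^{-\varepsilon^2M/2}$, no such union of arcs contains more than $3\varepsilon M/2$ of the $w_m$. On this event every irregular difference lies in $\mathcal L$.

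To count $\mathcal L$, fix a union $\Omega$ of arcs of measure at least $\varepsilon$. Take

$$Q(\boldsymbol v)=\tau\int(1+K^\varepsilon\mathbf 1_\Omega)|\widehat v|^2,\qquad\tau=K^{-\varepsilon^2/2}.$$

If $\boldsymbol u\in\mathcal D$ is low on $\Omega$, then $\sum_lQ(\boldsymbol u_l)\le2\tau K$. The weight has geometric mean at least $K^{\varepsilon^2/2}$. Using (6), Lemma V.2(a), $NL\le K^2$ and (8), we obtain

$$\log|\mathcal L|\le\frac{2N}\varepsilon+2K^{1-\varepsilon^2/2}+3K^2e^{-K^{\varepsilon^2/2}}\le\frac{\varepsilon^3M}{64\log K}.$$

Apply Lemma V.1 with all $M/2$ modes. Except with probability $\exp(-\varepsilon^3M/(64\log K))$, every $\boldsymbol u\in\mathcal L$ has $\|\boldsymbol A\boldsymbol u\|_2^2\ge1-2\varepsilon$.

**Step 3: the case $M<C_1N\log K$.** Now (8) gives

$$N\le\Phi\le C_1N\log^2K,\qquad N\ge\frac{\delta K}{C_1\log^2K},\qquad\Gamma\le\sqrt{C_1/C}\,\log K.\tag{9}$$

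In particular, $N$ is large and $\log N\le\log K\le2\log N$.

Split the modes into $1/\varepsilon$ blocks, each of size between $\varepsilon M/3$ and $\varepsilon M$. An irregular difference is low at a fraction at least $\varepsilon$ of the frequencies of some block. Fix a block, call it the first, and let $\mathcal L_0$ be the set of $\boldsymbol u\in\mathcal D$ with this property there. We show that with high probability every $\boldsymbol u\in\mathcal L_0$ has $\|\boldsymbol A\boldsymbol u\|_2^2\ge1-\delta$. A union bound over the blocks then completes this step.

*Parameters.* Let $\kappa\in(0,1)$ be a small constant, and set $H_i=\kappa2^{-i}\Phi$. Let $I$ be the first index with $H_I\le N/\log^3N$. By (9), $1\le I=O(\log\log N)$ and $H_I\ge N/(2\log^3N)$. For $0\le i\le I$ put

$$\tau_i=\min\Big\{1,\frac{H_i}{4K}\Big\},\qquad h_i=\min\Big\{1,\frac{H_i}{4NL}\Big\}.$$

Then $2\tau_iK+h_iNL\le3H_i/4$. Since $\Phi\ge N$,

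$$\lambda_i=\log\frac e{\tau_ih_i}\le C_3(\Gamma+i),$$

where $C_3$ depends only on $\kappa$. By (9), $\lambda_i\le(\log N)/C_2$ once $C$ is large.

From a second block, take disjoint groups of modes indexed by $1\le i\le I$. Group $i$ has $M_i$ modes, where

$$M_i=\Big\lfloor\frac{\varepsilon M}{6i^2}\Big\rfloor,\qquad k_i=i^4,\qquad\rho_i=N^{-\varepsilon/(8k_i)},\qquad d_i=\Big\lceil\frac{64k_iH_i}{\varepsilon\log N}\Big\rceil.$$

The groups fit because $\sum_iM_i\le\varepsilon M/3$. For large $N$ we have $k_i\le\sqrt{\log N}$ and $M/d_i\le\log^6N$. Also $d_i/M_i\le3072\,\kappa\varepsilon^{-2}i^62^{-i}$. We fix $\kappa$ so that this is at most $1/4$ for every $i$.

Since $M\ge CN\Gamma^2/\log K$ and $\lambda_i^2/k_i\le4C_3^2\Gamma^2/i^2$ for $i\ge1$, a large $C$ makes Lemma V.4 applicable to group $i$ with parameters $(k_i,\tau_i,h_i)$. It likewise applies to the first block with parameters $(1,\tau_0,h_0)$. The upper bound on $M'$ in that lemma holds because $M<C_1N\log K$.

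*The lists are short.* Say that $\boldsymbol u$ is *dark* at a mode $m$ of group $i$ if it is low throughout $[w_m,w_m+\rho_i/N]$. For $i\ge1$, let $\mathcal L_i$ be the set of $\boldsymbol u\in\mathcal D$ that are dark at all but at most $2d_i$ modes of group $i$. On the events supplied by Lemma V.4, summing over the choices of $T$ gives

$$\log|\mathcal L_0|\le M+\tfrac34H_0\le H_0,$$

$$\log|\mathcal L_i|\le\log\binom{M_i}{2d_i}+\tfrac34H_i\le H_i\qquad(1\le i\le I).$$

In the second line, the logarithm of the binomial coefficient is $O(d_i\log\log N)=O(H_i\log\log N/\sqrt{\log N})$.

*Poorly separated differences stay on the lists.* Fix $\boldsymbol u$. Call a mode $m$ of group $i$ *accidental* if $Y_m(\boldsymbol u)\le K^{1/4}$ although $\boldsymbol u$ is not dark there. This can happen in two ways.

- The difference is not low at $w_m$, yet $Y_m(\boldsymbol u)\le K^{1/4}$. This has probability at most $K^{-3/4+\varepsilon}$.
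- It is low at $w_m$ but not dark. Then $[w_m,w_m+\rho_i/N]$ contains one of the fewer than $2N$ zeros of the nonzero trigonometric polynomial $P_{\boldsymbol u}-K^{1-\varepsilon}$. This has probability at most $\rho_i/\pi$.

So each mode is accidental with probability at most $\rho_i$, independently of the others. The probability of at least $d_i$ accidental modes is at most

$$\Big(\frac{eM_i\rho_i}{d_i}\Big)^{d_i}\le\rho_i^{d_i/2}\le e^{-4H_i}.$$

The first inequality uses $\rho_i^{-1/2}\ge\exp(\varepsilon\sqrt{\log N}/16)\ge e\log^6N$.

The list $\mathcal L_{i-1}$ is independent of group $i$. Condition on this list, and suppose that its size is at most $e^{H_{i-1}}=e^{2H_i}$. Then, except with probability $e^{-2H_i}$, each of its members has fewer than $d_i$ accidental modes in group $i$.

If $\|\boldsymbol A\boldsymbol u\|_2\le1$, then by (2) at most $M/K^{1/4}\le d_i$ modes have $Y_m(\boldsymbol u)>K^{1/4}$. A member of $\mathcal L_{i-1}$ with $\|\boldsymbol A\boldsymbol u\|_2\le1$ therefore belongs to $\mathcal L_i$. By induction, every $\boldsymbol u\in\mathcal L_0$ with $\|\boldsymbol A\boldsymbol u\|_2\le1$ belongs to $\mathcal L_I$.

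*The last list.* At least $(1-4\varepsilon)M/2$ modes lie outside the two blocks, and they are independent of $\mathcal L_I$. We have $\log|\mathcal L_I|\le N/\log^3N$, whereas $M/\log K\ge N/\log^2K$. Apply Lemma V.1 to these modes and take a union bound. Except with probability $e^{-N/\log^3N}$, every $\boldsymbol u\in\mathcal L_I$ satisfies

$$\|\boldsymbol A\boldsymbol u\|_2^2\ge(1-2\varepsilon)(1-4\varepsilon)\ge1-\delta.$$

**Total failure probability.** Steps 1–3 exclude $O(\log\log K)$ events. By (8) and (9), each has probability at most $\exp(-cK/\log^5K)$ for a constant $c>0$. The total is at most $e^{-\sqrt K}$ for large $K$. ∎

### F. Proofs of Corollary IV.2 and Proposition IV.3

For part (a) of the corollary, take $K=(q-1)^2NL$ and $H=NL\log(2q-1)$. Then $\log(eKL/N)=O_q(\log(eL))$. Apply Theorem IV.1 with a sufficiently small tolerance in place of $\delta$.

For part (b), take $K=2S$. Then $H\le2\log|\mathcal S|\le2S\log(eNL/S)$ and $\log(eKL/N)\le2\log(eL)$. The function $S\log(eNL/S)$ increases for $S\le NL$. Since $S\ge N\log(eL)$,

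$$S\log\frac{eNL}S\ge N\log(eL)\log\frac{eL}{\log(eL)}\ge\tfrac12N\log^2(eL).$$

Thus every term in the numerator of (3) is $O(S\log(eNL/S))$. ∎

For the proposition, let $\mathcal S'=\mathcal S$ in case (a), and let $\mathcal S'$ be the inputs with exactly $S$ ones in case (b). With $K$ as above, a uniform element $\boldsymbol s$ of $\mathcal S'$ has covariance at most $(K/NL)\boldsymbol I$. The columns of $\boldsymbol A$ have norm at most 2, so $\mathbb E\|\boldsymbol A(\boldsymbol s-\mathbb E\boldsymbol s)\|_2^2\le4K$. At least half of the states therefore lie in a ball of radius $\sqrt{8K}$. Packing balls of radius $1/4$ gives

$$|\mathcal S'|/2\le(1+4\sqrt{8K})^M.$$

The two claims follow from $|\mathcal S'|=q^{NL}$ and $|\mathcal S'|\ge(NL/S)^S$, respectively. ∎

## VI. Conclusions

Integer values alone allow the random orthogonal network of [1] to compress its inputs by a logarithmic factor, with essentially the noise margin of an uncompressed delay line. For a fixed alphabet the resulting network size has the optimal order for every number of streams. As the number of streams grows, it approaches the Erdős–Rényi rate for random measurements.

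Several questions remain. For many streams, our upper and lower constants differ by the factor $\log(2q-1)/\log q$, and for a bounded number of streams we obtain only the order. Corollary IV.2(b) does not cover spike trains with fewer than $\max\{L,N\log(eL)\}$ spikes. The results are asymptotic, and the constants in the proof are large. Finally, (4) is a minimum-distance guarantee rather than an RIP, and we do not know whether it can be matched by a polynomial-time decoder.
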